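# Level Formulas on Rooted Forests and Their Sharp Gaps for Two Monotone Dual Greedy Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discussion paper of Ando (2000) states that the maximum coordinate sum over two dual greedy polyhedra on a rooted forest can be computed level by level. We refute this formula with three elements and determine how far it can be repaired for monotone submodular functions vanishing on the empty set. On forests of height at most $l$, its worst ratio to the true maximum is exactly $2-1/(\lfloor l/2\rfloor+1)$. For unbounded height, allowing antichains within $r$ consecutive levels leaves a worst-case ratio of $2$ for every $r$. Allowing antichains that meet $r$ arbitrary levels gives the worst-case ratio
$$1+\Bigl(\frac12+o(1)\Bigr)\frac{\ln r}{r}\qquad(r\to\infty).$$
Here the lower bound holds for the linear programming relaxation on disjoint unions of chains, and the upper bound is achieved by partitions into antichains on every rooted forest.

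## 1. Introduction

Throughout, $P=(V,\preceq)$ is a finite *rooted forest*, a poset in which no element has two upper covers. We write $\mathcal A(P)$ for its family of antichains. An antichain $A$ generates an ideal (down-set) $\mathrm{id}(A)$, and an ideal $I$ is generated by its set $\max(I)$ of maximal elements. We use this bijection to read a function on ideals also as a function on antichains.

Such a function $f$ is *submodular* if $f(I)+f(J)\ge f(I\cup J)+f(I\cap J)$ for all ideals $I,J$. We always assume $f(\emptyset)=0$. We call $f$ *monotone* if $f(I)\le f(J)$ for all ideals $I\subseteq J$. With $x(A)=\sum_{v\in A}x(v)$, the *dual greedy polyhedron* of $f$ is
$$\mathrm Q(f)=\{x\in\mathbb R^V\mid x(A)\le f(A)\ \ (A\in\mathcal A(P))\}.\tag{1.1}$$
For two submodular functions $f_1,f_2$ we study
$$\omega=\max\{x(V)\mid x\in \mathrm Q(f_1)\cap\mathrm Q(f_2)\}.\tag{1.2}$$

Faigle and Kern introduced these polyhedra in [5]. In [6] they proved that, on a rooted forest, the system describing the intersection of two of them is totally dual integral. Ando [1] derived this from Edmonds' intersection theorem [4] by means of the Möbius function of $P$.

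Ando also stated a formula for $\omega$. Let $d(v)=|\{w\mid w\succeq v\}|$ be the *depth* of $v$, and let $V_p=\{v\mid d(v)=p\}$ be the $p$th *level*. The largest depth is the *height* of $P$. Theorem 3.2 of [1] asserts that $\omega$ equals
$$\min_{X\subseteq V}\ \sum_{p}\bigl(f_1(X\cap V_p)+f_2(V_p-X)\bigr).\tag{1.3}$$
This assertion is false (Example 2.3). The Möbius reduction and the proof of total dual integrality in [1] are unaffected, and we use them below. Of the journal version [2] we have seen only the abstract, so our counterexample refers to the statement in [1].

Formula (1.3) says that antichains inside a single level suffice to certify the maximum. We ask what can be certified when more levels are allowed. Let $\mathcal A_r$ be the family of antichains meeting at most $r$ levels. Call $\min\{f_1(A),f_2(A)\}$ the *cost* of $A$, and put
$$\omega_r=\max\{x(V)\mid x(A)\le \mathrm{cost}(A)\ \ (A\in\mathcal A_r)\},\tag{1.4}$$
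$$\pi_r=\text{the least total cost of a partition of $V$ into members of }\mathcal A_r.\tag{1.5}$$
Then $\omega\le\omega_r\le\pi_r$, and both $\omega_1$ and $\pi_1$ equal (1.3).

For monotone functions we find the exact worst value of $\pi_1/\omega$ for every height (Theorem 3.1). Any fixed number of consecutive levels leaves a worst-case ratio of $2$ (Theorem 3.2). Our main result, Theorem 4.4, is that the suprema of $\omega_r/\omega$ and $\pi_r/\omega$ over monotone instances both have the form
$$1+\frac{\ln r}{2r}+O\Bigl(\frac{(\ln r)^{2/3}}{r}\Bigr).\tag{1.6}$$
Thus $(\frac12+o(1))\,\varepsilon^{-1}\ln\varepsilon^{-1}$ levels per antichain are necessary and sufficient for relative error $\varepsilon\to0$, however large the forest is.

We know of no earlier bounds on these relaxations. The closest quantitative work concerns matchings. Crouch and Stubbs [3] reduce weighted matching to unweighted problems on weight thresholds and lose essentially a factor $2$, which parallels the limit in Theorem 3.1. The extremal example in Section 3 is a translation into forests of the graph and dual solution that Gamlath, Kapralov, Maggiori, Svensson and Wajc [8] constructed for online matching. Section 4 uses different constructions.

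Section 2 treats exact formulas. Section 3 deals with consecutive levels and Section 4 with arbitrary levels. Section 5 shows what happens without monotonicity.

## 2. Exact formulas on rooted forests

Let $\zeta$ be the linear map given by $(\zeta c)(v)=\sum_{w\succeq v}c(w)$, and let $\mu$ be its inverse. Write $\chi_X$ for the characteristic vector of $X$. By [1, Theorem 2.4], every ideal $I$ satisfies
$$\mu\chi_I=\chi_{\max(I)}.\tag{2.1}$$

A *colouring* is a pair $(X_1,X_2)$ of complementary subsets of $V$. Given a colouring, define
$$d_i=\zeta\chi_{X_i},\qquad \sigma_i(t)=f_i(\{v\mid d_i(v)\ge t\})\quad(t>0),\qquad \sigma=\sigma_1+\sigma_2.\tag{2.2}$$
Thus $d_i(v)$ counts the elements of colour $i$ on the path from the root to $v$, and $d_1+d_2=d$. The following lemma is a direct consequence of the reduction in [1], and we claim no novelty for it.

**Lemma 2.1:** *For submodular $f_1,f_2$, the value $\omega$ is the minimum over all colourings of*
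$$\sum_{j\ge1}\sigma(j)=\int_0^\infty\sigma(t)\,dt.\tag{2.3}$$

(Proof) The two sides of (2.3) agree because $\sigma(t)=\sigma(\lceil t\rceil)$. The antichains
$$\max\{v\mid d_i(v)\ge j\}=\{v\in X_i\mid d_i(v)=j\}\qquad(i=1,2;\ j\ge1)$$
partition $V$. Hence (2.3) is at least $\omega$.

By linear programming duality and (2.1), $\omega$ is the minimum of $\sum_{i,I}f_i(I)y_i(I)$ over nonnegative weights $y_1,y_2$ on ideals with $\sum_{i,I}y_i(I)\chi_I=d$. By the intersection theorem for submodular systems [4, 7], the minimum is attained by integral $y_1,y_2$, each supported on a chain of ideals.

Put $d_i=\sum_Iy_i(I)\chi_I$. By (2.1), $\mu d_1$ and $\mu d_2$ are nonnegative integral vectors with sum $\mathbf 1$, so they define a colouring. The nonempty ideals in the support of $y_i$, listed with multiplicity, are the nonempty sets $\{d_i\ge j\}$, $j\ge 1$. So (2.3) equals $\omega$ for this colouring. □

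We call a colouring attaining this minimum *optimal*.

**Proposition 2.2:** *For submodular $f_1,f_2$, both $\omega_1$ and $\pi_1$ equal* (1.3).

(Proof) Elements of one level generate disjoint ideals, so $f_i$ restricts to an ordinary submodular set function on the subsets of $V_p$. The program for $\omega_1$ separates over the levels, and Edmonds' min-max theorem [4] on each level shows that its value is (1.3). Each expression minimized in (1.3) is at least the cost of a partition into members of $\mathcal A_1$. Hence $\pi_1\le\omega_1$. □

If $g:V\to\mathbb R_+$ is order preserving, then
$$f(A)=\max_{v\in A}g(v)=\max_{v\in\mathrm{id}(A)}g(v),\qquad f(\emptyset)=0,\tag{2.4}$$
is monotone and submodular. Indeed, $f(I\cup J)$ equals one of $f(I),f(J)$, and $f(I\cap J)$ is at most the other.

**Example 2.3:** Let $V=\{u,v,w\}$ with the single relation $v\prec w$. Define $f_1,f_2$ by (2.4), where $g_1(w)=g_2(u)=2$ and all other values of $g_1,g_2$ are $1$. Then
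$$\omega\le f_1(\{u,v\})+f_2(\{w\})=2,$$
and $\chi_{\{u,w\}}$ attains this bound. In (1.3), the level $\{u,w\}$ contributes $2$ and the level $\{v\}$ contributes $1$. So (1.3) equals $3$.

The argument in [1] infers that two ideals are disjoint from the fact that they share no root. Here the two ideals of the optimal dual solution are $\{u,v\}$ and $\{v,w\}$. □

In fact, an exact formula cannot dispense with any nonempty antichain.

**Proposition 2.4:** *For every nonempty antichain $B$ of a rooted forest there are monotone submodular $f_1,f_2$ such that deleting the two constraints of $B$ increases the maximum in* (1.2). *Hence $\omega_r=\omega$ holds for all monotone submodular pairs on $P$ if and only if $\mathcal A_r=\mathcal A(P)$.*

(Proof) Let $J=\mathrm{id}(B)$. For ideals $I$ and antichains $A$, first put
$$f_1(I)=|I\cap J|\cdot|J-I|+|I-J|,\qquad f_2(A)=|A\cap B|.\tag{2.5}$$
The function $f_1$ is a concave function of $|I\cap J|$ plus a modular function, so it is submodular. The function $f_2$ is modular by (2.1).

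The constraints $x(B)\le0$ and $x(v)\le0$ $(v\notin B)$ give $\omega=0$. On the other hand, $f_1(A)\ge1$ unless $A\in\{\emptyset,B\}$. So $\chi_B/|B|$ satisfies all constraints other than those of $B$, and its coordinate sum is $1$.

Now add $c|I|$ to both functions. For large $c$ they become monotone. Since $|\mathrm{id}(A)|=\sum_{v\in A}|\mathrm{id}(v)|$, this translates both feasible regions by the same vector. □

## 3. Consecutive levels

In Sections 3 and 4, an *instance* is a rooted forest with monotone submodular functions $f_1,f_2$. Ratios are taken over instances with $\omega>0$. Monotonicity makes $\sigma_1,\sigma_2$ nonnegative and nonincreasing.

**Theorem 3.1:** *Let $l\ge1$ and $k=\lfloor l/2\rfloor$. Every instance of height at most $l$ satisfies*
$$\pi_1\le\frac{2k+1}{k+1}\,\omega,\tag{3.1}$$
*and equality holds for some such instance with $\omega>0$.*

(Proof) Take an optimal colouring. If $a,b\ge1$ are integers with $a+b=p+1$, then each $v\in V_p$ has $d_1(v)\ge a$ or $d_2(v)\ge b$. By monotonicity, level $p$ contributes at most $\sigma_1(a)+\sigma_2(b)$ to (1.3).

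Choose uniformly a lattice path from $(1,1)$ to $(k+1,k+1)$ with steps $(1,0)$ and $(0,1)$. It has one point on each line $a+b=p+1$ with $1\le p\le2k+1$. Hence $\pi_1$ is at most the sum of $\sigma_1(a)+\sigma_2(b)$ over its points.

The numbers of its points with first coordinate $1,\dots,k+1$ form a uniformly random composition of $2k+1$ into $k+1$ positive parts. Each therefore has mean $(2k+1)/(k+1)$, and the same holds for the second coordinate. Taking expectations and applying Lemma 2.1 gives (3.1).

Equality is trivial for $k=0$. For $k\ge1$ we use the graph of [8]. Let $s$ be a positive integer. For each pair $a,b\ge1$ with $a+b\le2k+1$, take a chain $C_{a,b}$ of $s(2k+2-a-b)$ elements. Let $P$ be the disjoint union of these $k(2k+1)$ chains. Let $f_1(A)$ and $f_2(A)$ count the distinct values of $a$ and of $b$, respectively, among the chains met by $A$. These coverage functions are monotone and submodular.

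Write $z_+=\max\{z,0\}$. We can colour $C_{a,b}$ with at most $s(k+1-a)_+$ elements of colour 1 and at most $s(k+1-b)_+$ elements of colour 2. Lemma 2.1 then gives
$$\omega\le2s\sum_{a\ge1}(k+1-a)_+=sk(k+1).\tag{3.2}$$

Take $s=1$, so that the height is $2k$. Chains of equal length have distinct values of $a$ and distinct values of $b$. So the characteristic vector of the minimal elements is feasible for $\omega_1$, and $\pi_1\ge k(2k+1)$. With (3.2), this forces equality in (3.1). □

**Theorem 3.2:** *Fix $r\ge1$, and keep in* (1.2) *only the constraints of antichains lying within $r$ consecutive levels. The supremum over all instances of the ratio of the resulting maximum to $\omega$ is $2$.*

(Proof) The resulting maximum is at most $\omega_1\le2\omega$.

For the converse, use the preceding construction with $s\ge r$. Let $x$ be $1$ on the lowest $s-r+1$ elements of every chain and $0$ elsewhere. Two elements of its support in chains of different lengths differ in depth by at least $r$. So an antichain within $r$ consecutive levels meets the support only in chains of one length, and $x$ is feasible. By (3.2), the ratio is at least
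$$\frac{s-r+1}{s}\cdot\frac{2k+1}{k+1}.$$
Let $s$ and $k$ tend to infinity. □

## 4. Arbitrary levels

### 4.1. Lower bound

In our example, the ideal $\{d_1\ge j\}$ meets many chains in short intervals of depths. These intervals are spread over a long range, so no $r$ levels can meet all of them.

**Proposition 4.1:** *For all sufficiently large $r$ there is an instance on a disjoint union of chains, with both functions of the form* (2.4), *such that*
$$\frac{\omega_r}{\omega}\ge1+\frac{\ln r-O(\ln\ln r)}{2r}.\tag{4.1}$$

(Proof) Put
$$m=\lceil\ln r\rceil,\qquad M=\lfloor r/m^2\rfloor,\qquad n=r+Mm,\qquad\Lambda=\ln(M/2),$$
where $r$ is so large that $M\ge3$. Let $N$ be a large integer.

For all integers $a,p$ with $1\le a\le N$ and $a\le p\le Ma$, take a chain $C_{a,p}$ of $p$ elements. Give colour 1 to its lowest $a$ elements and colour 2 to the others. Let $P$ be the disjoint union of these chains, and define
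$$x(v)=\frac1{ap^2}\qquad(v\in C_{a,p}).\tag{4.2}$$
For $j\ge1$ put
$$\alpha_j=\max\{x(A)\mid A\in\mathcal A_r,\ A\subseteq\{d_1\ge j\}\},$$
$$\bar\alpha_j=\sum_{(a,p):\,a\ge j}\frac1{ap^2},\qquad \beta_j=\sum_{(a,p):\,p-a\ge j}\frac1{ap^2}.$$
Put also $\alpha_0=\beta_0=x(V)$. An antichain contains at most one element of each chain. Hence $\alpha_j\le\bar\alpha_j$, and $x(A)\le\beta_j$ for every antichain $A\subseteq\{d_2\ge j\}$.

The sequences $\alpha$ and $\beta$ are nonincreasing, so
$$f_1(A)=\max_{v\in A}\alpha_{d_1(v)},\qquad f_2(A)=\max_{v\in A}\beta_{d_2(v)}$$
have the form (2.4). They are positive on nonempty antichains, so $\omega>0$.

If $A\in\mathcal A_r$ is nonempty and $j=\min_{v\in A}d_1(v)$, then $x(A)\le\alpha_j=f_1(A)$. Likewise $x(A)\le f_2(A)$. Therefore $\omega_r\ge x(V)$.

Lemma 2.1 gives $\omega\le\sum_{j\ge1}(\alpha_j+\beta_j)$, whereas $x(V)=\sum_{j\ge1}(\bar\alpha_j+\beta_j)$. Thus
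$$x(V)-\omega\ge\sum_{1\le j\le N/2}(\bar\alpha_j-\alpha_j).\tag{4.3}$$

**Claim:** Let $\psi(z)=z-1+e^{-z}$. For $1\le j\le N/2$,
$$\bar\alpha_j-\alpha_j\ge\frac{n\psi(\Lambda/n)-1/j}{(1+1/m)\,j}.\tag{4.4}$$

(Proof of Claim) Let $A$ attain $\alpha_j$. The left side of (4.4) is the sum of $1/(ap^2)$ over the chains with $a\ge j$ that $A$ misses.

In the real interval $[2j,Mj]$, mark the depths of the elements of $A$. Mark also the points $2j+ij/m$ for $i=0,\dots,(M-2)m$. The marks divide the interval into at most $n$ subintervals, each of length at most $j/m$. Let $h(s)$ be the distance from $s$ to the largest mark not exceeding $s$.

Take integers $p\in[2j,Mj]$ and $0\le t<h(p)$, and put $a=j+t$. Then
$$a\le(1+1/m)j\le 2j\le\min\{p,N\},\qquad p\le Ma,$$
so $C_{a,p}$ exists. Its elements with $d_1\ge j$ have depths in $[p-t,p]$. This subinterval of $[2j,Mj]$ contains no mark, so $A$ misses $C_{a,p}$. For each $p$ there are at least $h(p)$ choices of $t$, and hence
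$$\bar\alpha_j-\alpha_j\ge\frac1{(1+1/m)j}\sum_{p=2j}^{Mj}\frac{h(p)}{p^2}.$$

We have $h(s)\le h(p)+1$ for $s\in[p,p+1]$, and $\sum_{p\ge2j}p^{-2}\le1/j$. Therefore
$$\sum_{p=2j}^{Mj}\frac{h(p)}{p^2}\ge\int_{2j}^{Mj}\frac{h(s)}{s^2}\,ds-\frac1j.$$
Consecutive marks $u$ and $ue^z$ contribute $\int_u^{ue^z}(s-u)s^{-2}\,ds=\psi(z)$ to the integral. There are at most $n$ such numbers $z$, and their sum is $\Lambda$. Since $\psi$ is convex and $\psi(0)=0$, the integral is at least $n\psi(\Lambda/n)$. □

For fixed $r$ and $N\to\infty$,
$$x(V)=\sum_{a=1}^N\frac1a\sum_{p=a}^{Ma}\frac1p=(\ln M+o(1))\ln N.$$
Combining this with (4.3), (4.4) and $\omega_r\ge x(V)$, we obtain
$$\liminf_{N\to\infty}\Bigl(1-\frac\omega{\omega_r}\Bigr)\ge\frac{n\psi(\Lambda/n)}{(1+1/m)\ln M}.\tag{4.5}$$
Now $\psi(z)\ge\frac{z^2}2(1-\frac z3)$ for $z\ge0$, and
$$r\le n\le(1+1/m)r,\qquad \ln M=\Lambda+\ln2,\qquad \Lambda=\ln r-O(\ln\ln r).$$
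So the right side of (4.5) is at least $(\ln r-O(\ln\ln r))/(2r)$. As $\omega_r/\omega-1\ge1-\omega/\omega_r$, a sufficiently large $N$ gives (4.1). □

### 4.2. Upper bound

We start from the antichains of an optimal colouring, duplicate a small fraction of them, and push them down onto few levels. Pushing down does not increase their cost. The difficulty is to keep every element covered.

Fix an optimal colouring and a real number $\gamma>1$. For $i\in\{1,2\}$ and integers $m\ge1$, place a *token of type $(i,m)$* on each element of the antichain
$$B_{i,m}=\max\{v\mid d_i(v)\ge m/\gamma\}\subseteq X_i.$$
We call $i$ the colour of the token. Since $\sigma$ is nonincreasing,
$$\sum_{i,m}f_i(B_{i,m})=\sum_{m\ge1}\sigma(m/\gamma)\le\gamma\omega.\tag{4.6}$$

The *list* of $w\in V$ consists of the tokens on the elements $v\succeq w$, ordered by increasing $d(v)$ and then by increasing $m$. Its tokens of colour $i$ have types $(i,1),\dots,(i,\lfloor\gamma d_i(w)\rfloor)$, in this order. Its length is therefore at least
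$$\max\{d(w),\ \gamma d(w)-2\}.\tag{4.7}$$
If $w\preceq v$, the list of $v$ is an initial segment of the list of $w$. So a token has the same *position* in every list containing it.

**Lemma 4.2:** *Let $g\ge0$, $\ell\ge1$ and $u$ be integers. Let $C(g,\ell,u)$ be the set of tokens with position in $(g,g+\ell]$ whose type is*
$$(1,m)\text{ with }m\equiv u,\qquad\text{or}\qquad(2,m)\text{ with }g+1-m\equiv u\pmod\ell.$$
*Then $C(g,\ell,u)$ meets every list of length at least $g+\ell$.*

(Proof) Suppose that $a$ of the first $g$ tokens of the list have colour 1, and that $\ell_i$ of the next $\ell$ tokens have colour $i$. Among these $\ell$ tokens, those of colour 1 have $m=a+1,\dots,a+\ell_1$. Those of colour 2 have $g+1-m=a,a-1,\dots,a-\ell_2+1$. Together these are $\ell$ consecutive integers, so one is congruent to $u$. □

**Proposition 4.3:** *Let $K\ge1$ and $H\ge3$ be integers with $KH+2<r$, and put*
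$$\delta=\frac{\ln(2r)}{r-KH-2},\qquad\gamma=\exp\Bigl(\frac{(K+1)\delta}{2K}\Bigr).$$
*Then every instance satisfies*
$$\pi_r\le\Bigl(\gamma+\frac{16\gamma}r+\frac6H\Bigr)\omega.\tag{4.8}$$

(Proof) Put $D=KH$ and $\lambda=e^{\delta/K}$, so that $\gamma=\lambda^{(K+1)/2}$ and $D\ge K+2$. Place tokens with this $\gamma$. Define $g_n=K\lfloor H\lambda^n\rfloor$ for $n\ge0$, and $g_n=D$ for $n<0$. These numbers are nondecreasing multiples of $K$, and
$$g_n>D\lambda^n-K\quad(n\in\mathbb Z),\qquad g_n\le D\lambda^n\quad(n\ge0).\tag{4.9}$$

*Step 1: disjoint sets of tokens.* We construct a sequence $C_1,C_2,\dots$ of possibly empty sets of tokens. For $t\le D$, let $C_t$ consist of the tokens in position $t$. Then append batches $n=1,2,\dots$ in turn. With $\ell_n=g_n-g_{n-K}$, *batch $n$* consists of the $\ell_n/K$ sets
$$C(g_{n-K},\ell_n,u)\qquad(1\le u\le\ell_n,\ \ u\equiv n\!\!\pmod K).$$
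By telescoping, the number of sets up to the end of batch $n$ is
$$T_n=\frac{g_n+g_{n-1}+\dots+g_{n-K+1}}K,\tag{4.10}$$
where $T_0=D$.

Let the *class* of type $(1,m)$ be $m\bmod K$, and that of type $(2,m)$ be $(1-m)\bmod K$. Since $K$ divides $g_{n-K}$ and $\ell_n$, all tokens in batch $n$ have class $n\bmod K$. Distinct batches of the same class use disjoint ranges of positions, all beyond $D$. Within one batch, each type occurs in at most one set. Hence the sets $C_t$ are pairwise disjoint.

*Step 2: assigning the sets to levels.* Put $p(t)=t$ for $t\le D$, and $p(t)=t+K+2$ for $t>D$. We show that $C_t$ meets the list of every element of $V_{p(t)}$.

For $t\le D$ this follows from (4.7). Let $t>D$ and $p=p(t)$. Then $\gamma p-2\ge D$, so there is a largest $n\ge0$ with $D\lambda^n\le\gamma p-2$. By (4.9), (4.10) and the inequality of arithmetic and geometric means,
$$T_n\ge\frac{\gamma p-2}K\sum_{c=1}^K\lambda^{-c}-K\ge\frac{\gamma p-2}\gamma-K\ge t.$$
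So $C_t$ lies in a batch $n'\le n$. By (4.7), the list of an element of $V_p$ has length at least $\gamma p-2\ge g_{n'}$. Lemma 4.2 now applies.

*Step 3: pushing down.* Let $B'_{i,m}$ be the set of all $w$ such that, for some $t$, we have $d(w)=p(t)$ and the list of $w$ contains a token of type $(i,m)$ belonging to $C_t$. Then $B'_{i,m}\subseteq\mathrm{id}(B_{i,m})$. By Step 2, these sets together cover all levels other than $D+1,\dots,D+K+2$.

Two comparable elements of $B'_{i,m}$ have the same token of type $(i,m)$ in their lists. This token lies in only one $C_t$, so the two elements have equal depth and coincide. Thus $B'_{i,m}$ is an antichain.

**Claim:** For every real $y>0$, the antichain $B'_{i,m}$ meets at most $r$ levels with depth in $[y,ry]$.

(Proof of Claim) The sets $C_1,\dots,C_D$ account for at most $D$ levels. Each batch accounts for at most one level, and only batches of the class of $(i,m)$ contribute.

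If $C_t$ lies in batch $n$, then $g_{n-K}\le T_{n-1}<t\le T_n\le g_n$. By (4.9) and $D\ge K+2$,
$$D\lambda^{n-K}\le p(t)\le2D\lambda^n.$$
So $p(t)\in[y,ry]$ implies $y/(2D)\le\lambda^n\le e^\delta ry/D$. Within one class, successive values of $\lambda^n$ differ by the factor $e^\delta$. Hence at most $\ln(2r)/\delta+2=r-D$ batches contribute. □

*Step 4: the cost.* An antichain whose elements all have depth at least $2t$ splits into a subset of $\{d_1\ge t\}$ and a subset of $\{d_2\ge t\}$. These two antichains have total cost at most $\sigma(t)$. We cover $V$ in three parts.

(a) All elements of $B'_{i,m}$ have depth at least $m/\gamma$. By the Claim, those of depth at most $rm/\gamma$ form a member of $\mathcal A_r$. By (4.6) and monotonicity, these antichains cost at most $\gamma\omega$ in total.

(b) Divide the rest of $B'_{i,m}$ into pieces according to the depth ranges $[2^s,2^{s+1})$, $s\ge0$. Each piece lies in $\mathcal A_r$ by the Claim, and it splits into two antichains of total cost at most $\sigma(2^{s-1})$. A nonempty piece in range $s$ requires $m<\gamma2^{s+1}/r$. Over all types there are thus at most $\gamma2^{s+2}/r$ such pieces. The total cost is at most
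$$\frac{16\gamma}r\sum_{s\ge0}2^{s-2}\sigma(2^{s-1})\le\frac{16\gamma}r\sum_{s\ge0}\int_{2^{s-2}}^{2^{s-1}}\sigma(t)\,dt\le\frac{16\gamma}r\,\omega.$$

(c) Each of the $K+2$ omitted levels splits into two antichains of total cost at most $\sigma(D/2)\le2\omega/D$. Together they cost at most $6\omega/H$.

We have covered $V$ by members of $\mathcal A_r$ within the bound (4.8). Deleting repeated elements gives a partition, and by monotonicity it does not increase the cost. □

**Theorem 4.4:** *Take suprema over all rooted forests and all monotone submodular $f_1,f_2$ with $\omega>0$. As $r\to\infty$,*
$$1+\frac{\ln r-O(\ln\ln r)}{2r}\ \le\ \sup\frac{\omega_r}\omega\ \le\ \sup\frac{\pi_r}\omega\ \le\ 1+\frac{\ln r+O((\ln r)^{2/3})}{2r}.\tag{4.11}$$

(Proof) The lower bound is Proposition 4.1. For the upper bound, apply Proposition 4.3 with $K=\lceil(\ln r)^{1/3}\rceil$ and $H=\lfloor r/K^2\rfloor$. Since $KH\le r/K$, we have
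$$\delta=\bigl(1+O(1/K)\bigr)\frac{\ln r}r,\qquad\gamma=1+\bigl(1+O(1/K)\bigr)\frac{\ln r}{2r}.$$
The other two terms in (4.8) are $O(K^2/r)$. □

## 5. General submodular functions

No bound on $\omega_r/\omega$ holds for all nonnegative submodular functions. If $B$ meets more than $r$ levels, the functions (2.5) have $\omega=0$ and $\omega_r\ge1$.

Between nonnegativity and monotonicity lies the condition
$$f(A)\le f(B)\quad\text{for all antichains }A\subseteq B.\tag{5.1}$$
It gives a finite ratio, but the ratio grows with the height. So (5.1) cannot replace monotonicity in Sections 3 and 4.

**Proposition 5.1:** *Let $l\ge r$. Among rooted forests of height at most $l$ with submodular $f_1,f_2$ satisfying* (5.1) *and $\omega>0$, the largest value of $\omega_r/\omega$ is $l/r$.*

(Proof) Let $x$ attain $\omega_r$. Keep $x$ on $r$ of the levels $V_1,\dots,V_l$ with the largest sums, and replace it by $0$ elsewhere. By (5.1), the new vector lies in $\mathrm Q(f_1)\cap\mathrm Q(f_2)$. Hence $\omega\ge(r/l)\,\omega_r$.

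For equality, take disjoint chains of $1,2,\dots,l$ elements, and let $B$ be the set of their minimal elements. Put $f_1(A)=\min\{|A|,1\}$ and $f_2(A)=|A\cap B|$. Both are submodular, by (2.4) and (2.1), and both satisfy (5.1). The partition of $V$ into $B$ and singletons shows that $\omega\le1$. The vector $\chi_B/r$ is feasible for (1.4), so $\omega_r\ge l/r$. □
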